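# GLOBAL STRUCTURE OF FEASIBLE SETS IN NONLINEAR PROGRAMMING: THE SIMPLICIAL CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a nondegenerate point, a feasible set defined by smooth equations and a polyhedral constraint is diffeomorphic to a polyhedral cone. We ask when such local descriptions fit together. Suppose that a set is homeomorphic to a closed $d$-ball, that it has a nondegenerate description near each point, and that its faces form a smooth triangulation of its boundary. We prove that if $d\ge5$, the whole set is diffeomorphic to a convex polytope, which is unique up to projective equivalence. In dimensions three and four there are such sets that are diffeomorphic neither to a polytope nor to the feasible set of any single nondegenerate system with polyhedral constraint.

## 0. Introduction.

This paper concerns compact sets that can be described, near each of their points, by constraints

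$$h(x)=0,\qquad x\in C\cap\Omega. \tag{0.1}$$

Here $h$ is a $C^r$ map ($1\le r\le\infty$) from an open set $\Omega\subset\mathbb R^n$ to $\mathbb R^m$, and $C$ is a polyhedral convex set. A feasible point $x$ is *nondegenerate* in the sense of Robinson if $h'(x)$ maps the lineality space of the tangent cone $T_C(x)$ onto $\mathbb R^m$ [11, Prop. 1.2]. Near such a point the feasible set is $C^r$ diffeomorphic to a polyhedral cone [11, Th. 2.2]; see also [12]. Robinson showed, by means of a four-sided pyramid, that this covers corners which inequalities with linearly independent active gradients cannot produce.

Suppose that a compact set has a nondegenerate description near each point, the system being allowed to change from point to point. Can the local systems be merged into one? Can the local diffeomorphisms be merged into one, onto a convex polytope?

When active gradients are independent, the set is a manifold with corners, and the second question has been studied. Combinatorially equivalent simple polytopes are diffeomorphic [14], [3]. But in every dimension $d\ge4$ there are contractible manifolds with corners, with contractible faces, whose face lattice belongs to no polytope [3, Th. 2.2]. We consider the opposite kind of set, in which the faces are curved simplices and many of them may meet at a corner. Corners of this kind carry continuous invariants, and in high dimensions these turn out to force global convexity.

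Section 1 defines the sets in question and extracts from them a finite system of cones. Section 2 contains the main result, Theorem 2.4. It says that if the dimension is at least five, and the faces smoothly triangulate a simply connected boundary, then a neighborhood of the boundary is diffeomorphic to a neighborhood of the boundary of a convex polytope. If the set is also contractible, then all of it is diffeomorphic to the polytope. Section 3 draws the consequences for nonlinear programming and gives counterexamples in dimensions three and four.

Two combinatorial results are close in spirit. Kalai [7] showed that a simply connected closed triangulated manifold of dimension at least four, all of whose vertex links are stacked spheres, is a stacked sphere. Aurenhammer [2] lifted simple cell complexes already embedded in Euclidean space to convex polyhedra. Here the links are arbitrary simplicial polytopes and no linear embedding is given. We use the familiar method of continuing local models over a simply connected space, and van Heijenoort's theorem on locally convex hypersurfaces [4]. The main new step is to remove the obstruction to this continuation when $d\ge5$.

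## 1. Corners.

Throughout, $d\ge3$. A map on a subset of $\mathbb R^n$ is $C^r$ if it locally has $C^r$ extensions. A diffeomorphism is a $C^r$ bijection with $C^r$ inverse.

**DEFINITION 1.1:**

A compact set $F\subset\mathbb R^n$ is *locally nondegenerate*, of dimension $d$, if each $x\in F$ has a neighborhood in $F$ that is diffeomorphic to a neighborhood of the origin in a $d$-dimensional polyhedral convex cone, with $x$ going to the origin. It is *globally nondegenerate* if it is diffeomorphic to the feasible set of one system (0.1) whose feasible points are all nondegenerate.

By Robinson's theorem the second property implies the first. Also, any polyhedral convex set $\Lambda$ is described nondegenerately by $s=0$, $(y,s)\in\Lambda\times\mathbb R$. So the first property says exactly that, up to diffeomorphism, each point has a nondegenerate description of its own. For $r=\infty$ these sets are the compact locally polyhedral manifolds of [6].

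We call the local diffeomorphisms *charts*. The *open $k$-faces* of $F$ are the components of the set where $\operatorname{lin}T_F(x)$ has dimension $k$. Those with $k<d$ make up the boundary $\partial F$.

**DEFINITION 1.2:**

A locally nondegenerate set $F$ is *simplicial* if there are a finite simplicial complex $\Delta$ and a homeomorphism of $|\Delta|$ onto $\partial F$ that is a diffeomorphism on each closed simplex and carries each open simplex $\sigma$ onto an open face $F_\sigma$.

We regard simplices as sets of vertices, and call those with $d$ vertices *facets*. We write $\operatorname{lk}\sigma$ for the link of $\sigma$ and $V(\sigma)$ for the vertex set of that link.

**DEFINITION 1.3:**

A *system of corners* of dimension $d$ on a finite complex $\Delta$ consists of $d$-dimensional spaces $E_v$, one for each vertex $v$, and vectors $e_{vw}\in E_v$ for $w\in V(v)$, with the following two properties.

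a. The $e_{vw}$ generate a pointed cone $\Lambda_v$ that spans $E_v$. Its proper faces correspond bijectively to the simplices $\sigma$ of $\operatorname{lk}v$, the face for $\sigma$ being generated by the linearly independent vectors $e_{vw}$, $w\in\sigma$.

b. For $v\in\sigma$ put $E_v^\sigma:=E_v/\operatorname{span}\{e_{vw}\mid w\in\sigma\setminus v\}$. For each edge $uv$ there are an isomorphism $\phi_{vu}:E_u^{uv}\to E_v^{uv}$ and real numbers $c_x(uv)$ with

$$\phi_{vu}e_{ux}=\exp[c_x(uv)]\,e_{vx},\qquad x\in V(uv). \tag{1.1}$$

A choice of the maps in (b), with $\phi_{uv}=\phi_{vu}^{-1}$, will be called a *connection*. Then $c_x$ is a 1-cochain on $\operatorname{lk}x$, and $\phi_{vu}$ induces an isomorphism $E_u^\sigma\to E_v^\sigma$ whenever $\sigma\supset uv$. By (a), each vertex link is the boundary complex of a $(d-1)$-polytope, so $\Delta$ is a closed manifold. If $\Delta$ is connected, any two edges are joined by a chain of triangles.

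A simplicial $F$ determines a system of corners, with $\Lambda_v=T_F(v)$. Indeed, near a point $x\in F_\sigma$ the local components of the open faces are indexed both by the faces of $T_F(x)$ and by the simplices containing $\sigma$. This labels the faces of $T_F(x)$ and gives (a). In a chart, the labelled cone $T_F(x)/\operatorname{lin}T_F(x)$ is constant along each open face. Hence, up to isomorphism, it is the same for all $x\in F_\sigma$, and it equals the image of $\Lambda_v$ in $E_v^\sigma$ for every $v\in\sigma$. Taking $\sigma=uv$ gives (b). Diffeomorphic sets have isomorphic systems, up to positive rescaling of the $e_{vw}$.

Let $1\le|\sigma|\le d-1$. The image of $\Lambda_v$ in $E_v^\sigma$ has extreme rays $e_{vx}$, $x\in V(\sigma)$. Call $\sigma$ *simple* if these vectors form a basis, that is, if $|\sigma|+|V(\sigma)|=d+1$. We shall need the following observation.

> (1.2) If $\sigma$ is not simple, then an automorphism of $E_v^\sigma$ that multiplies each $e_{vx}$, $x\in V(\sigma)$, by a positive number is a scalar.

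If it were not a scalar, its eigenspaces would split the cone into a direct sum of proper faces. Each of these has independent generators, so $\sigma$ would be simple.

**DEFINITION 1.4:**

A *realization* of a system of corners consists of vectors $p_v\in\mathbb R^{d+1}$ and linear surjections $\pi_v:\mathbb R^{d+1}\to E_v$ such that $\ker\pi_v=\mathbb Rp_v$ and $\pi_vp_w$ is a positive multiple of $e_{vw}$ for each $w\in V(v)$.

The corners of a simplicial polytope in $\mathbb R^d$ are realized by $p_v=(v,1)$ and $\pi_v(y,s)=y-sv$. The next result is the converse.

**PROPOSITION 1.5:**

*If $\Delta$ is connected, the vectors of a realization generate a pointed cone. A bounded cross-section of this cone is a simplicial polytope with boundary complex $\Delta$ and with the given corners.*

PROOF:

We use the spherical form of van Heijenoort's theorem ([13, Th. 8]; see also the appendix of [1]). It states that for $d\ge3$, an immersion of a closed connected $(d-1)$-manifold in $S^d$ that is locally convex everywhere, and strictly so at one point, is a homeomorphism onto the boundary of a convex body.

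Extend $v\mapsto p_v$ linearly over the simplices of $\Delta$, and normalize to get a map into $S^d$. It takes the open star of $v$ homeomorphically onto a relatively open part of the boundary of $S^d\cap\pi_v^{-1}(\Lambda_v)$. It is strictly convex at $v$, because $\Lambda_v$ is pointed. So the cones spanned by the simplices form the boundary of a convex cone.

Near $p_v$ this cone coincides with $\pi_v^{-1}(\Lambda_v)$. It therefore contains no line, each $p_v$ spans an extreme ray, and adjacent facets of $\Delta$ span different hyperplanes. The assertions follow.

If one system (0.1) describes all of $F$, then a realization can be read off from $C$.

**PROPOSITION 1.6:**

*If $F$ is simplicial and globally nondegenerate, and $\partial F$ is connected, then its corners have a realization.*

PROOF:

We may assume that $F$ is the feasible set of (0.1). At $x\in F$, the results of [11, Sections 1 and 2] give $T_C(x)=L\oplus T_F(x)$ for a subspace $L$. They also show that $x'\mapsto x'-x$, followed by projection along $L$, is a chart. This chart preserves the faces of $T_C(x)$.

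Consequently each $F_\sigma$ lies in the relative interior of a face $C_\sigma$ of $C$, of codimension $d-\dim\sigma$. Moreover, for each vertex $v$, the map $\sigma\mapsto C_\sigma$ is an order isomorphism from the simplices containing $v$ to the proper faces of $C$ containing $C_v$.

Let $W$ and $W_\sigma$ be the linear spans of $C\times\{1\}$ and $C_\sigma\times\{1\}$. The map $y\mapsto(y,0)$ identifies $E_v$ with $W/W_v$, and it identifies the ray of $e_{vw}$ with the ray generated by $C_{vw}\times\{1\}$.

Consider a triangle $uvw$. The faces $C_{uv},C_{vw},C_{uw}$ are three distinct facets of $C_{uvw}$. If $C_u=C_v$, all three would contain this face, which has codimension two in $C_{uvw}$. That is impossible. So $W_u\ne W_v$, and $W_u\cap W_v$ has codimension $d+1$ in $W$. On the other hand,

$$W_u\cap W_v\cap W_w=W_{uv}\cap W_{vw}\cap W_{uw}$$

has codimension at most $(d-2)+3=d+1$. Thus $N:=W_u\cap W_v$ is the same for the three edges of the triangle, and hence for all edges of $\Delta$.

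Identify $W/N$ with $\mathbb R^{d+1}$. Let $\pi_v:W/N\to W/W_v$ be the quotient map, and let $p_v$ be the class of $(v,1)$. For a neighbor $u$, the point $v$ lies in $C_{uv}\setminus C_u$, so $\pi_up_v$ is a positive multiple of $e_{uv}$. In particular $p_v\ne0$, so $p_v$ spans the line $\ker\pi_v$. This completes the proof.

## 2. Global structure of the feasible set.

We first show that in high dimensions a realization exists even when no global system is given. This is a statement about convex polytopes alone.

**THEOREM 2.1:**

*Consider a system of corners of dimension $d$ on a connected complex $\Delta$.*

*a. If $d\ge5$ and $\Delta$ is simply connected, then the system has a realization.*

*b. If $d\ge4$, the vectors of any two realizations differ only by positive factors and a linear automorphism of $\mathbb R^{d+1}$.*

PROOF:

The simple faces, where (1.2) fails, are handled by the following lemma, whose proof is in the appendix. Cochains are real and alternating, and $\delta$ is the coboundary.

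**LEMMA 2.2:**

*Let $j\in\{1,2\}$ and $d\ge j+3$. For each vertex $x$ let $H_x$ be a $j$-cocycle on $\operatorname{lk}x$. Suppose that $H_x(\sigma)$ is independent of $x\in V(\sigma)$ for each $j$-simplex $\sigma$ that is not simple. Then there are $(j-1)$-cochains $b_x$ on $\operatorname{lk}x$, vanishing on all simplices that are not simple, such that $(H_x-\delta b_x)(\sigma)$ is independent of $x\in V(\sigma)$ for every $j$-simplex $\sigma$.*

To prove (a), choose a connection. For a triangle $\sigma=uvw$, the *holonomy* $\phi_{uw}\phi_{wv}\phi_{vu}$ on $E_u^\sigma$ multiplies $e_{ux}$ by $\exp[\delta c_x(\sigma)]$. By (1.2), the lemma applies with $j=2$ and $H_x=\delta c_x$. On a simple edge the numbers in (1.1) can be prescribed freely, so $c_x-b_x$ again defines a connection. We may therefore assume that every holonomy is a positive scalar.

Write $\sim$ for equality up to a positive factor. Let $\sigma$ be an edge, a triangle or a tetrahedron. A *frame* on $\sigma$ is a family of linear surjections $\pi_v:\mathbb R^{d+1}\to E_v$, $v\in\sigma$, each taken up to a positive factor, that have distinct kernels and satisfy

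$$\phi_{vu}\pi_u\sim\pi_v\quad\text{as maps into }E_v^{uv},\qquad u,v\in\sigma,\ u\ne v. \tag{2.1}$$

On an edge, scale the maps so that (2.1) is an equality. A frame is then an isomorphism, up to a positive factor, of $\mathbb R^{d+1}$ onto the $(d+1)$-dimensional space of pairs in $E_u\times E_v$ that match under $\phi_{vu}$. Thus frames on an edge exist, and any two differ by an automorphism of $\mathbb R^{d+1}$.

We claim that a frame on $uv$ extends uniquely to each triangle $uvw$. Since the holonomy is scalar, we can scale $\phi_{wu}\pi_u$ and $\phi_{wv}\pi_v$ so that they agree as maps into $E_w^{uvw}$. Because $e_{wu}$ and $e_{wv}$ are independent, these two maps lift to exactly one map $\pi_w$ into $E_w$.

It remains to check surjectivity and the kernels. Let $q$ span $\ker\pi_u$. Then $\pi_vq$ is a nonzero multiple of $e_{vu}$. So $\pi_wq$ vanishes modulo $e_{wu}$ and is nonzero modulo $e_{wv}$; that is, it is a nonzero multiple of $e_{wu}$. Hence $\pi_w$ is onto and $\ker\pi_w\ne\ker\pi_u$. Symmetrically, $\ker\pi_w\neq\ker\pi_v$.

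The frame also extends uniquely to each tetrahedron $uvwx$. Construct $\pi_w$ and $\pi_x$ as above. As maps into $E_x^{uwx}$,

$$\phi_{xw}\pi_w\sim\phi_{xw}\phi_{wu}\pi_u\sim\phi_{xu}\pi_u\sim\pi_x,$$

and likewise $\phi_{xw}\pi_w\sim\pi_x$ as maps into $E_x^{vwx}$. The two factors of proportionality agree, since both maps are onto the nonzero space $E_x^{uvwx}$. As $e_{xu}$ and $e_{xv}$ are independent in $E_x^{wx}$, condition (2.1) holds on $wx$. The kernels of $\pi_w$ and $\pi_x$ differ by the triangle case, applied to the edge $uw$ and the vertex $x$.

All restriction maps between sets of frames are thus bijective. Taken as discrete fibers, these sets define a covering space of $X$, the 3-skeleton of $\Delta$ with its vertices removed. The 3-skeleton is obtained from $X$ by attaching cones over the 2-skeleta of the vertex links, which are simply connected. By van Kampen's theorem $X$ is simply connected, so the covering has a section. This gives compatible frames on all edges and triangles. Since $\operatorname{lk}v$ is connected, $\pi_v$ does not depend on the edge.

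Let $p_v$ span $\ker\pi_v$. For each neighbor $u$ we have $\pi_up_v=s_{uv}e_{uv}$ with $s_{uv}\ne0$. If $uvw$ is a triangle, then (1.1) and (2.1) on the edge $uw$ show that $s_{uv}$ and $s_{wv}$ have the same sign. As $\operatorname{lk}v$ is connected, we can choose the sign of $p_v$ to make them all positive. This proves (a).

For (b), note that a realization defines a connection, by identifying both $E_u^{uv}$ and $E_v^{uv}$ with $\mathbb R^{d+1}/\operatorname{span}\{p_u,p_v\}$. Its holonomy is trivial, so $\delta c_x=0$. Given two realizations, we may by (1.2) apply the lemma with $j=1$ and $H_x=c_x-c_x'$.

At each simple vertex $v$, compose $\pi_v'$ with the automorphism that multiplies $e_{vx}$ by $\exp b_x(v)$. This keeps the vectors $p'_v$ and replaces $c'_x$ by $c'_x+\delta b_x$. The two connections are now proportional on every edge, so both realizations give frames for the same connection. After a linear automorphism they agree on one edge. By unique extension to triangles they then agree everywhere, and this completes the proof.

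Next we pass from the corners back to the set.

**THEOREM 2.3:**

*Let $F$ be simplicial with connected boundary. Suppose that its corners have a realization, and let $P\subset\mathbb R^d$ be the polytope of Proposition 1.5. Then a neighborhood of $\partial F$ in $F$ is $C^r$ diffeomorphic to a neighborhood of $\partial P$ in $P$. If $F$ is contractible and $d\ne4$, then $F$ is $C^r$ diffeomorphic to $P$.*

PROOF:

Write $P_\sigma$ for the open faces of $P$, and let $\ell_\tau\ge0$ be an affine function defining the facet $\tau$. Call a $C^r$ map $G$ from an open subset of $F$ into $P$ *admissible* if each $\ell_\tau\circ G$ vanishes exactly on $\operatorname{cl}F_\tau$ and has nonzero derivative there. That derivative is then a positive multiple of the inner normal to the facet $\tau$ of $T_F(x)$.

The sets $F$ and $P$ have isomorphic labelled tangent cones along corresponding faces, so charts provide admissible maps near every point. Admissibility is preserved when maps are combined by a partition of unity. Hence there is an admissible $G$ on all of $F$.

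Such a map takes $F_\sigma$ into $P_\sigma$. At $x\in F_\sigma$ the kernel of $G'(x)$ is annihilated by all the inner normals, so it is tangent to $F_\sigma$. Therefore:

> (2.2) If $G'(x)$ is injective along $F_\sigma$, then it is an isomorphism of $T_F(x)$ onto $T_P(G(x))$ that respects the labels.

Call $g:\partial F\to\partial P$ a *face map* if it takes each closed face diffeomorphically onto the corresponding closed face. Definition 1.2 supplies one. Let $X_k$ be the union of the faces of $F$ of dimension at most $k$. We show by induction that $G$ and $g$ can be chosen to agree on $X_k$. For $k=0$ this is automatic. Suppose that it holds for some $k\le d-2$.

We first change $g$. The map $G-g$ is Lipschitz on each closed face. It is then Lipschitz on $\partial F$, since a chart shows that nearby boundary points are joined in $\partial F$ by a path of length comparable to their distance. So $|G-g|=O(\operatorname{dist}(\cdot,X_k))$.

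Given $\varepsilon>0$, take a smooth $\chi:\mathbb R^n\to[0,1]$ that equals 1 near $X_k$, vanishes at distance greater than $\varepsilon$ from $X_k$, and satisfies $\operatorname{dist}(x,X_k)\,|\chi'(x)|\le\varepsilon$. One obtains such a function by mollifying a slowly decreasing function of $\log\operatorname{dist}(\cdot,X_k)$. Put $\tilde g:=g+\chi(G-g)$. Along a closed facet,

$$\tilde g'=(1-\chi)g'+\chi G'+O(\varepsilon). \tag{2.3}$$

Let $x$ be a point of this facet that lies in some $F_\sigma\subset X_k$. The maps $g'(x)$ and $G'(x)$ agree along $F_\sigma$. Modulo the directions along $\sigma$, the tangent cones of the facet in $F$ and in $P$ are orthants, and by (2.2) both maps act on them by positive diagonal matrices. So every convex combination of $g'(x)$ and $G'(x)$ is invertible along the facet. By compactness and (2.3), $\tilde g'$ is invertible on the whole closed facet when $\varepsilon$ is small.

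By convexity, $\tilde g$ maps each $F_\sigma$ into $P_\sigma$. There it is a proper local diffeomorphism between open simplices, hence a bijection. Thus $\tilde g$ is a face map. Replacing $g$ by $\tilde g$, we have $g=G$ near $X_k$ in $\partial F$.

Now we change $G$. For a $(k+1)$-simplex $\sigma$, the restriction of $g-G$ to $F_\sigma$ has compact support $S$, and its values are parallel to $P_\sigma$. Extend it to a $C^r$ map $z$ on $F$ with values in the same subspace. If the facet $\tau$ contains $\sigma$, then adding multiples of $z$ does not change $\ell_\tau\circ G$. For the other facets, $\ell_\tau\circ G$ and $\ell_\tau\circ(G+z)$ are positive near $S$.

Hence $G+\zeta z$ is admissible if the cutoff $\zeta$ has values in $[0,1]$, equals 1 on $S$, and is supported close enough to $S$. This map agrees with $g$ on $F_\sigma$ and is unchanged on the rest of $X_{k+1}$. Treating each $\sigma$ in turn completes the induction.

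We now have $G=g$ on $\partial F$, so by (2.2) the derivative of $G$ is invertible there. Since $G$ preserves interior and boundary, it maps a neighborhood of each boundary point diffeomorphically onto a relatively open subset of $P$. It is also injective on the compact set $\partial F=G^{-1}(\partial P)$. Therefore $G:G^{-1}(N)\to N$ is a diffeomorphism for some open neighborhood $N$ of $\partial P$ in $P$. This is the first assertion.

For the second, choose a smooth convex body $Q\subset\operatorname{int}P$ with $P\setminus\operatorname{int}Q\subset N$, and put the origin in its interior. The manifold $Y:=G^{-1}(Q)$ is a deformation retract of $F$, and its boundary is diffeomorphic to $S^{d-1}$. If $r<\infty$, give the interior of $F$ a compatible $C^\infty$ structure in which $G$ is smooth near $\partial Y$.

A compact contractible smooth $d$-manifold whose boundary is diffeomorphic to $S^{d-1}$ is diffeomorphic to a ball if $d\ge5$ [9, §9] or $d=3$ [10]. So there is a diffeomorphism $\Theta:Y\to Q$. We may assume that $\alpha:=\Theta\circ G^{-1}$ preserves the orientation of $\partial Q$.

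Choose a small closed disc $U\subset\partial Q$ such that the rays through $U$ meet $\partial P$ inside one open facet. Any orientation-preserving diffeomorphism of a sphere is isotopic to one supported in a prescribed disc [3, Lemma 3.1]. After changing $\Theta$ in a collar, we may thus suppose that $\alpha$ is the identity outside $U$.

Extend $\alpha$ to $P\setminus\operatorname{int}Q$ by mapping the radial segments from $\partial Q$ to $\partial P$ affinely onto one another. By the choice of $U$, this extension $\tilde\alpha$ is a diffeomorphism. The maps $\tilde\alpha\circ G$, outside $Y$, and $\Theta$, on $Y$, agree on $\partial Y$. By uniqueness of collars [5, Ch. 8], they can be adjusted near $\partial Y$ to form a diffeomorphism of $F$ onto $P$. This completes the proof.

Combining these results gives the main theorem.

**THEOREM 2.4:**

*Let $F$ be a simplicial, locally nondegenerate set of dimension $d\ge3$ with connected boundary. Assume either that*

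*a. $d\ge5$ and $\partial F$ is simply connected, or that*

*b. $F$ is globally nondegenerate.*

*Then $\Delta$ is the boundary complex of a convex polytope $P$ such that a neighborhood of $\partial F$ in $F$ is $C^r$ diffeomorphic to a neighborhood of $\partial P$ in $P$. If $d\ge4$, this property determines $P$ up to projective equivalence. If $F$ is contractible and $d\ne4$, then $F$ is $C^r$ diffeomorphic to $P$.*

PROOF:

A realization exists by Theorem 2.1(a) or by Proposition 1.6, and Theorem 2.3 gives the diffeomorphisms. Any other such polytope yields another realization of the same corners. By Theorem 2.1(b), the cones over the two polytopes are then linearly isomorphic.

In particular, two simplicial polytopes of dimension at least four are $C^1$ diffeomorphic only if they are projectively equivalent. For simple polytopes, by contrast, combinatorial equivalence suffices [14].

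The theorem also restricts the topology. In case (a) the boundary must be a sphere, and a simplicial sphere that bounds no convex polytope cannot occur, however the faces are curved.

## 3. Application to nonlinear programming.

Consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in F, \tag{3.1}$$

where $f$ is $C^r$. Robinson's reduction replaces (3.1), near one nondegenerate point, by a problem with linear constraints. Under the following hypotheses, one such reduction serves for the whole feasible set.

**PROPOSITION 3.1:**

*Let $F$ be simplicial, locally nondegenerate, and homeomorphic to a closed ball of dimension $d\ge5$. Then $F$ is globally nondegenerate. There are a polytope $P\subset\mathbb R^d$ and a $C^r$ diffeomorphism $\psi:P\to F$, both independent of $f$, such that $\psi$ matches the stationary points, local minimizers and global minimizers of (3.1) with those of*

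$$\min f(\psi(y))\quad\text{subject to}\quad y\in P. \tag{3.2}$$

*If $F\subset\mathbb R^d$, then $F$ is described in its own coordinates by a nondegenerate system*

$$G(x)-y=0,\qquad (x,y)\in(\mathbb R^d\times P)\cap(\Omega\times\mathbb R^d). \tag{3.3}$$

PROOF:

Theorem 2.4 gives $\psi$, which preserves neighborhoods and tangent cones. If $F\subset\mathbb R^d$, extend $\psi^{-1}$ to a $C^r$ map $G$ on an open set $\Omega\supset F$. This map is injective on the compact set $F$ and has invertible derivative there. After shrinking $\Omega$, both properties hold on $\Omega$. Then $F=G^{-1}(P)$, and every feasible point of (3.3) is nondegenerate because $G'$ is onto.

So only $d$ nonlinear functions are needed in (3.3), whatever the number of facets. The restriction on the dimension cannot be removed.

**THEOREM 3.2:**

*For $d=3$ and for $d=4$ there is a simplicial, locally nondegenerate set $F\subset\mathbb R^d$ of class $C^\infty$, homeomorphic to a closed $d$-ball, that is neither diffeomorphic to a polytope nor globally nondegenerate, even with $r=1$.*

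PROOF:

We use the following lemma, also proved in the appendix.

**LEMMA 3.3:**

*Let $P\subset\mathbb R^d$ be a simplicial polytope. Suppose that $d=3$, or that $d=4$ and each edge lies in exactly four facets. If the vectors $e_{vw}$ are close enough to $w-v$, then they define the corners of a simplicial $C^\infty$ set $F\subset\mathbb R^d$ that is homeomorphic to $P$ and has the same boundary complex.*

By Proposition 1.6, it is enough to choose such corners so that they have no realization.

For $d=3$, let $P$ be a bipyramid with apexes $u,u'$ over a polygon with vertices $w_1,\dots,w_9$. Choose the generators so that the nine matrices $e_{uw_i}e_{u'w_i}^{T}$ are linearly independent. This can be done by an arbitrarily small change, since matrices of rank one span all $3\times3$ matrices.

In a realization, $p_u$ and $p_{u'}$ would be independent by Proposition 1.5. Then $\det(p_u,p_{u'},\cdot,\cdot)$ would induce a nonzero bilinear form on $E_u\times E_{u'}$ that vanishes on all nine pairs $(e_{uw_i},e_{u'w_i})$. This is impossible. (The form is the epipolar constraint of computer vision [8].)

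For $d=4$, let $P$ be the regular cross-polytope, with opposite pairs of vertices $u,u'$; $v,v'$; $w,w'$; $x,x'$. For distinct $a,b\in\{u,v,w\}$, the four generators in $E_a^{ab}$ satisfy a linear relation that is unique up to a factor and has no zero coefficient. Let $\rho_{ab}$ be the ratio of the coefficient of $e_{ax}$ to that of $e_{ax'}$, and put

$$\kappa:=\frac{\rho_{uv}}{\rho_{uw}}\cdot\frac{\rho_{vw}}{\rho_{vu}}\cdot\frac{\rho_{wu}}{\rho_{wv}}.$$

Rescaling the generators does not change $\kappa$. In a realization we may take $e_{ab}=\pi_ap_b$ on every edge. Then $\rho_{ab}=\rho_{ba}$, so $\kappa=1$.

For the generators $e_{ab}=b-a$ of $P$, all six ratios equal 1. Now replace the single vector $e_{uw'}$ by $e_{uw'}+\varepsilon e_{ux}$, with $\varepsilon>0$ small. The relation in $E_u^{uv}$ becomes

$$e_{uw}+e_{uw'}=(1+\varepsilon)e_{ux}+e_{ux'},$$

and the other five relations are unaffected. Hence $\kappa=1+\varepsilon$, and no realization exists. This completes the proof.

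Thus a set can have a nondegenerate description near every point and yet have no single one, however many variables and equations are allowed. For balls whose faces smoothly triangulate the boundary, with $d\ge3$, this happens exactly in dimensions three and four.

## Appendix.

It remains to prove the two lemmas.

PROOF OF LEMMA 2.2:

For a simple $\sigma$ put $Z(\sigma):=\sigma\cup V(\sigma)$, a set of $d+1$ vertices. The link of $\sigma$ is the boundary of the simplex on $V(\sigma)$. Therefore:

> (A.1) If $\sigma$ is simple, $\sigma\subset\tau\in\Delta$ and $|\tau|\le d-1$, then $\tau$ is simple and $Z(\tau)=Z(\sigma)$.

Fix a set $Z$ that equals $Z(\sigma)$ for some simple $j$-simplex. Define

$$B:=\{z\in Z\mid Z\setminus z\in\Delta\},\qquad A:=Z\setminus B.$$

Every simple $\sigma'$ with $Z(\sigma')=Z$ has $V(\sigma')\subset B$, so it contains $A$.

The link of $A$, which is $\Delta$ itself if $A$ is empty, is a connected closed manifold of dimension $d-1-|A|\ge1$. It contains the boundary of the simplex on $B$, which has the same dimension, so the two are equal. Consequently, among nonempty simplices with at most $d-1$ vertices, those containing $A$ are exactly the simple ones whose associated set is $Z$. By (A.1), a face of such a simplex that omits a vertex of $A$ is not simple.

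Order $A$, and put $k:=j+1-|A|\ge0$. The hypothesis on $d$ gives

$$|B|=d-j+k\ge k+3. \tag{A.2}$$

For $x\in B$ and $k$-tuples $S$ of distinct elements of $B\setminus x$, set $h_x(S):=H_x(A,S)$. We work in the augmented cochain complexes of the full simplices on $B$ and on $B\setminus x$. These complexes are exact.

Let $S'$ be a $(k+1)$-tuple in $B\setminus x$. By (A.2), $(A,S')$ is a simplex of $\operatorname{lk}x$, so $\delta H_x(A,S')=0$. In this equation, the faces omitting a vertex of $S'$ contribute $(-1)^{|A|}\delta h_x(S')$. The faces omitting a vertex of $A$ are not simple, so their contributions are independent of $x$. Hence

$$\eta(S'):=\delta h_x(S')$$

is independent of $x\in B\setminus S'$.

By (A.2), every $(k+2)$-tuple in $B$ misses some $x\in B$, so $\delta\eta=0$. Thus $\eta=\delta\beta$ for a cochain $\beta$ on $B$. Then $h_x-\beta$ is a cocycle on $B\setminus x$. If $k=0$, it vanishes. If $k\ge1$, it equals $\delta\gamma_x$ for some function $\gamma_x$ of $(k-1)$-tuples, and we put

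$$b_x(A,S''):=(-1)^{|A|}\gamma_x(S'').$$

Do this for each $Z$. The definitions do not conflict, because a simple simplex determines its $Z$. Set $b_x=0$ on all remaining simplices.

On a simple $j$-simplex $(A,S)$ we now have $(H_x-\delta b_x)(A,S)=\beta(S)$. A $j$-simplex that is not simple has no simple face, by (A.1), so $\delta b_x$ vanishes on it. In both cases the value of $H_x-\delta b_x$ is independent of $x$, as required.

PROOF OF LEMMA 3.3:

We change $P$ in small disjoint balls about its vertices. Consider one vertex, placed at the origin, and a ball $U$ in which $P$ coincides with its tangent cone.

For $0\le s\le1$ put $e_w(s):=(1-s)w+se_{0w}$, and let $\Lambda(s)$ be the cone that these vectors generate. Since the facets of $\Lambda(0)$ are simplicial, all the $\Lambda(s)$ have the same combinatorial type when the change of generators is small. Fix a smooth function $s(x)$ with values in $[0,1]$ that equals 1 near the origin and has compact support in $U$. Replace $P\cap U$ by

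$$\{x\in U\mid x\in\Lambda(s(x))\}.$$

Near the origin the new set $F$ is $\Lambda(1)$.

At any other boundary point $x\in U$, the facets of $\Lambda(s(x))$ through $x$ contain a common extreme ray. Let $a_i(s)$ be the normals, written as row vectors, of the facets through that ray. For $d=3$ they are two independent vectors. For $d=4$ they are four vectors in a three-dimensional space, any three of which are independent.

In either case there are matrices $R(s)$, smooth in $s$ and $C^1$ close to the identity, such that each $a_i(0)R(s)$ is a positive multiple of $a_i(s)$. For $d=4$, one first scales the normals so that the coefficients of their linear relation are constant. The diffeomorphism $x\mapsto R(s(x))x$ then carries $F$, near the point in question, onto a relatively open part of $\Lambda(0)$, and it respects faces. So $F$ is locally nondegenerate.

Finally, fix $z\in\operatorname{int}\Lambda(0)$. The cones spanned by a facet of $\Lambda(s)$ together with $z$ or $-z$ subdivide $\mathbb R^d$. Let $S(s)$ be the map that is linear on each of these cones, fixes $\pm z$, and sends $e_w(s)$ to $e_w(0)$.

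The map $x\mapsto S(s(x))x$ is the identity outside $U$, and it differs from the identity by a map with small Lipschitz constant. It is therefore a homeomorphism, and it undoes the change made in $U$. On each closed facet of $F$ it agrees with a smooth map that is $C^1$ close to the identity. Combining these maps over all vertices gives a homeomorphism of $F$ onto $P$, whose inverse supplies the triangulation required in Definition 1.2.

## REFERENCES

[1] K.A. Adiprasito and G.M. Ziegler, "Many projectively unique polytopes," Invent. Math. 199 (2015) 581–652.

[2] F. Aurenhammer, "A criterion for the affine equivalence of cell complexes in $\mathbb R^d$ and convex polyhedra in $\mathbb R^{d+1}$," Discrete Comput. Geom. 2 (1987) 49–64.

[3] M.W. Davis, "When are two Coxeter orbifolds diffeomorphic?" Michigan Math. J. 63 (2014) 401–421; arXiv:1306.6046.

[4] J. van Heijenoort, "On locally convex manifolds," Comm. Pure Appl. Math. 5 (1952) 223–242.

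[5] M.W. Hirsch, Differential Topology. Springer-Verlag, 1976.

[6] J. Jakob, "Diffeomorphism groups of compact locally polyhedral manifolds," arXiv:2606.14423, 2026.

[7] G. Kalai, "Rigidity and the lower bound theorem 1," Invent. Math. 88 (1987) 125–151.

[8] H.C. Longuet-Higgins, "A computer algorithm for reconstructing a scene from two projections," Nature 293 (1981) 133–135.

[9] J. Milnor, Lectures on the h-Cobordism Theorem. Princeton University Press, 1965.

[10] J. Morgan and G. Tian, Ricci Flow and the Poincaré Conjecture. American Mathematical Society, 2007.

[11] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy," Collaborative Paper CP-83-52, IIASA, 1983.

[12] S.M. Robinson, "Constraint nondegeneracy in variational analysis," Math. Operations Res. 28 (2003) 201–232.

[13] K. Rybnikov, "On locally convex PL-manifolds and fast verification of convexity," arXiv:math/0309370, 2003.

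[14] M. Wiemeler, "Exotic torus manifolds and equivariant smooth structures on quasitoric manifolds," Math. Z. 273 (2013) 1063–1084.
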